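# ScaleSample: Minimum-Variance Unbiased NVFP4 Quantization via Block Scale Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

NVFP4 stores 16 FP4 values under one FP8 scale, and sweeping this scale finds the nearest representable block. The result is biased. When bias matters, the usual remedy is stochastic rounding (SR) at a fixed scale. We ask how small the error of an unbiased encoder can be, and answer with ScaleSample, which samples among the tied winners of a sweep on a displaced block. If the sweep has worst-case normalized error $\delta$, the best unbiased encoder has worst-case error exactly $\delta/(1-\delta)$. For real block scales we determine this value:
$$\sum_{k=145}^{159}\big(\sqrt k-\sqrt{k-1}\big)^2=0.02477\ldots$$
This also gives the exact worst-case angular error of FP4 in dimension 16. It is $8.94^\circ$, where sampling had suggested $6.67^\circ$. With FP8 scales, the worst-case error is below $0.02834$, less than half that of SR at its best scale. A closed-form variant is exactly unbiased without rotations or per-element randomness.

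## 1 Introduction

NVFP4 is a hardware-supported 4-bit format for large language models, and its accuracy depends on the choice of block scale. ScaleSweep (Lin and Wan, 2026) shows that eleven FP8 candidates contain the scale with the least mean square error (MSE). This settles how to find the nearest representable block. It leaves open how far away that block can be, and what to do when the encoder must be unbiased, as is usual for gradients.

SR is unbiased *at every scale*, which is more than is needed. The scale is stored with the block, so it can be random, and the biases at different scales only have to cancel. We show that the best way to cancel them is dual to the sweep. One analysis therefore answers both questions.

Our contributions are as follows:

- We characterize the minimum-variance unbiased NVFP4 encoder and compute it by a linear program over 16 scale candidates. We also show that SR is inadmissible on almost every block.
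- We determine the exact worst-case error of both the sweep and the best unbiased encoder, for real scales and block sizes $n=16$ and $30\le n\le512$. For FP8 scales and $n=16$, we prove a gain over SR by a factor above two.
- We give a closed-form encoder that is minimax optimal on long blocks of small dynamic range. Its MSE on Gaussian blocks is below $0.0131$, against $0.0235$ reported for standard SR.

## 2 Related Work

**Scale selection.** The 4/6 rule (Cook et al., 2025), ScaleSearch (Gupta et al., 2026) and ScaleSweep choose one scale per block. We borrow two tools from Lin and Wan (2026): comparing a scale with its double, and bounding a minimum by an average over several scales. Zadeh and Constantinides (2026) study the worst-case angle between a vector and its best code. They prove lower bounds using a harmonic witness, and estimate the angle at practical block sizes by sampling. Our extremal block adds an outlier to a similar profile, whose increments $\sqrt k-\sqrt{k-1}$ are classical for ternary codes.

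**Unbiased quantization.** For a general codebook, optimal unbiased rounding is described by the Delaunay triangulation (Rajan, 1994; Pagès and Wilbertz, 2012). Lemma 4.1 specializes that principle. Links between variance and sphere covering appear in Gandikota et al. (2021) and Safaryan et al. (2022). Shared randomness is known to improve on SR (Ben-Basat et al., 2021), and here the stored scale plays that role. MS-EDEN (Panferov et al., 2026) combines a random rotation, the corrective rescaling of EDEN (Vargaftik et al., 2022), and SR of the scale, a step we reuse in Corollary 5.2. Its rotation must be undone or matched by the other operand, whereas we change only the encoder.

**Multiplicative dither.** Ordentlich and Polyanskiy (2026) and Ben David et al. (2026) analyze rounding under a log-uniform scale. The latter compute its FP4 error plateau, $0.010723$, and note that its error is not zero-mean. Section 4.2.2 removes this bias for every input and realizes the dither within NVFP4.

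## 3 Preliminary

### 3.1 Notation

A block is $x=(x_0,\dots,x_{n-1})\ne0$, with $M=\max_i|x_i|$ and $s_{\rm base}=M/6$. For positive weights $w$, write $\|x\|_w^2=\sum_iw_ix_i^2$. We omit $w$ when all weights are 1. The FP4 grid is
$$\mathcal G=\{0,\pm\tfrac12,\pm1,\pm\tfrac32,\pm2,\pm3,\pm4,\pm6\}.$$
Let $Q$ round to the nearest point of $\mathcal G$, and let $d_s(u)=(u-sQ(u/s))^2$.

### 3.2 NVFP4 Quantization

A block is decoded as $S\,s\,q$, with global scale $S$, block scale $s$ and code $q\in\mathcal G^n$. Except in Section 4.2.2, we fix $S$ and divide it out.

The scale set $\mathcal S$ is either the real scales $(0,\infty)$, which model FP32, or the FP8 scales
$$\{m2^k:m\in\{8,\dots,15\},\ k\in\mathbb Z\}.$$
The latter is E4M3 with an unbounded exponent. The codebook is the closed set $\mathcal C=\bigcup_{s\in\mathcal S}s\mathcal G^n$. An exact sweep attains the loss
$$\mathcal L^*(y)=\min_{s\in\mathcal S}\sum_iw_id_s(y_i)=\min_{c\in\mathcal C}\|y-c\|_w^2.$$

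SR at a scale $s\ge s_{\rm base}$ sends each $x_i$ independently to its neighbors $l_i\le x_i\le u_i$ in $s\mathcal G$, preserving its mean. Its error is $\sum_iw_i(x_i-l_i)(u_i-x_i)$. Let $V_{\rm SR}(x)$ be the minimum of this error over $s$.

## 4 Method

### 4.1 Optimization Objective

We minimize over all random codewords with the correct mean:
$$V(x)=\min\{\mathbb E\|\hat x-x\|_w^2:\ \hat x\in\mathcal C,\ \mathbb E\hat x=x\}.$$

**Lemma 4.1.** *For either scale set and all $n$ and $w$,*
$$V(x)=\max_y\big\{\mathcal L^*(y)-\|y-x\|_w^2\big\}.$$
*Given a maximizer $y$, an unbiased $\hat x$ is optimal if and only if it is almost surely a codeword nearest to $y$. The worst cases $\delta^*=\sup_y\mathcal L^*(y)/\|y\|_w^2$ and $\omega^*=\sup_xV(x)/\|x\|_w^2$ satisfy*
$$\omega^*=\frac{\delta^*}{1-\delta^*}.$$

The optimal encoder thus sweeps a displaced block and breaks ties at random. A single scale almost never suffices.

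**Lemma 4.2.** *Let $s\ge s_{\rm base}$ be an FP8 scale such that no nonzero entry of $x$ lies in $s\mathcal G$. Compared with SR at $s$, some unbiased encoder has strictly smaller variance in every nonzero entry, and no larger expectation of any convex loss. Its errors remain uncorrelated.*

### 4.2 ScaleSample

#### 4.2.1 Block Scale Sampling

Given finitely many candidate scales, ScaleSample solves
$$\min_{p,\pi\ge0}\ \sum_{s,i,g}w_i\,p_{sig}(sg-x_i)^2\quad\text{subject to}\quad\sum_s\pi_s=1,\quad\sum_{g\in\mathcal G}p_{sig}=\pi_s,\quad\sum_{s,g}p_{sig}\,sg=x_i.$$
It draws $s$ from $\pi$, and then sets $q_i=g$ with probability $p_{sig}/\pi_s$. The mean and error of any encoder depend only on the laws of the pairs $(s,q_i)$. The program is therefore exact over its candidates, with only $15n+1$ variables per scale.

**Lemma 4.3.** *For FP8 scales, $n=16$ and the MSE objective, every output of an optimal encoder can be written with a scale satisfying*
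$$\tfrac58s_{\rm base}<s<\tfrac{16}7s_{\rm base}.$$
*Its bit-pattern offset from $s_{\rm base}$ rounded down to FP8 lies in $[-5,10]$.*

Sixteen candidates hence give the exact optimum in E4M3 whenever they are normal numbers. For general weights, one can use all 126 positive E4M3 scales.

#### 4.2.2 Global Scale Sampling

Randomizing the global scale gives a closed-form variant. Define $\psi$ and $E$ by Table 1.

| $z$ | $\psi(z)$ | $E(z)$ |
|---|---|---|
| $[0,\frac12]$ | $\frac14+\frac z2$ | $\frac z4-\frac{23}{48}z^2$ |
| $(\frac12,\frac56]$ | $\frac32z$ | $\frac1{48}z^2$ |
| $(\frac56,\frac{11}{10}]$ | $\frac{15}{16}z+\frac{15}{32}$ | $\frac1{64}-\frac{25}{96}(z-\frac9{10})^2$ |
| $(\frac{11}{10},\frac65]$ | $\frac52z-\frac54$ | $\frac{25}{48}(z-\frac65)^2$ |
| $(\frac65,\frac{24}5]$ | $\frac{35}{24}z$ | $0$ |

*Table 1: The displacement $\psi$ and the excess $E(z)=\int_0^z\psi-\frac{35}{48}z^2\ge0$.*

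Let $M_T$ be the largest magnitude in the tensor. Draw one uniform $U\in[0,1)$ and set $S=2^UM_T/(256\cdot6)$. For each block:

1. Put $\sigma_0=\frac{5\ln2}{24}M$ and $z_i=\frac{24|x_i|}{5M}$.
2. Draw an FP8 mantissa uniformly. Choose the exponent so that the resulting scale $s$ satisfies $\sigma_0\le sS<2\sigma_0$.
3. Set $q_i=\operatorname{sign}(x_i)\,Q\big(\sigma_0\psi(z_i)/(sS)\big)$.

We have $160\ln2\cdot M/M_T<s<640\ln2<448$. So $s$ is a normal E4M3 number whenever $M\ge M_T/7000$.

**Lemma 4.4.** *This encoder is unbiased on every block, and*
$$\operatorname{Var}\hat x_i=\Big(\frac{35\ln2}{24}-1\Big)x_i^2+\frac{25\ln2}{288}M^2E(z_i).$$
*For 16 independent standard Gaussian entries, its MSE per entry is below $0.0131$.*

Appendix A contains the proofs for this section and the next.

## 5 Evaluation

### 5.1 Setup

The evaluation is analytical and uses unweighted error, normalized by $\|x\|^2$. The baseline $V_{\rm SR}$ is at least as good as SR under any deterministic scale rule. Define
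$$\omega_n=\sum_{k=145}^{n+143}\big(\sqrt k-\sqrt{k-1}\big)^2,\qquad\delta_n=\frac{\omega_n}{1+\omega_n}.$$
The sum is within $4\cdot10^{-7}$ of $\frac14\ln\frac{n+143}{144}$.

### 5.2 Results

**Theorem 5.1.** *For real scales and $n=16$ or $30\le n\le512$,*
$$\delta^*=\delta_n,\qquad\omega^*=\omega_n.$$
*The worst case of the sweep is attained at*
$$p=\big(1,\ \sqrt{145}-\sqrt{144},\ \dots,\ \sqrt{n+143}-\sqrt{n+142}\big).$$

The hardest block has one outlier, with all other entries near the threshold for rounding to zero. Since $\delta^*$ is the squared sine of the worst-case angle to a code, that angle is $\arctan\sqrt{\omega_n}$. Table 2 shows that random directions miss it by a wide margin.

| Block size | 16 | 32 | 64 |
|---|---|---|---|
| Sampled (Zadeh and Constantinides, 2026) | 6.67° | 7.10° | 7.60° |
| Exact (Theorem 5.1) | 8.94° | 12.45° | 16.76° |

*Table 2: Worst-case angular error of FP4.*

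**FP8 scales.** Quantizing the scale costs ScaleSample little.

**Corollary 5.2.** *For FP8 scales and $n=16$,*
$$0.02477<\omega^*<0.02834,\qquad\sup_x\frac{V_{\rm SR}(x)}{\|x\|^2}\ge\frac{140}{2461}>2\omega^*.$$
*The worst-case normalized error of the MSE sweep lies between $0.02417$ and $0.02756$.*

**Blocks without outliers.** On long blocks, the factor of two persists without outliers and with real scales for SR. Call a block *flat* if $|x_i|\ge M/3$ for all $i$.

**Theorem 5.3.** *For real scales, as $n\to\infty$,*
$$\sup_{x\text{ flat}}\frac{V(x)}{\|x\|^2}\to\frac{35\ln2}{24}-1\approx0.01084,\qquad\sup_{x\text{ flat}}\frac{V_{\rm SR}(x)}{\|x\|^2}\to\frac{17}{24\ln2}-1\approx0.02191.$$

By Lemma 4.4, the closed-form encoder attains the first constant on every flat block.

**Gaussian blocks.** Panferov et al. (2026) measure an MSE of $0.0235$ for standard SR, and $0.0175$ for its biased combination with 4/6. Our proved bound of $0.0131$ is below both. They measure $0.0094$ for MS-EDEN, whose rotation places it outside the class of encoders optimized here.

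## 6 Conclusion

Choosing the best scale and sampling the best unbiased block are dual problems. For real scales and all power-of-two block sizes from 16 to 512, one explicit sum gives both worst cases. In NVFP4, requiring unbiasedness multiplies the worst-case error by less than $1.03$, while SR at the best scale more than doubles it.

## Limitations

We ran no training or kernel experiments, and we treat FP32 arithmetic as exact. The FP8 worst case is bracketed rather than determined. Theorem 5.1 makes no claim about other block sizes. The gain in Lemma 4.2 can be very small.

Apart from that lemma, sampled scales correlate the errors within a block, and a sampled global scale correlates different blocks. This does not affect MSE or weighted MSE, but it can increase the variance of a particular inner product.

## A Proofs

### A.1 Proof of Lemma 4.1

Norms and inner products in this proof are weighted. For any unbiased $\hat x$ and any $y$,
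$$\mathbb E\|\hat x-x\|^2=\mathbb E\|\hat x-y\|^2-\|y-x\|^2\ge\mathcal L^*(y)-\|y-x\|^2=:\Phi(y).$$
Equality holds exactly when $\hat x$ lies almost surely in the compact set $N(y)$ of codewords nearest to $y$.

We can encode the entry with the largest $w_iy_i^2$ to relative error at most $1/5$ and set the rest to zero. Hence $\delta^*\le1-\frac{24}{25n}$. So $\Phi(y)\to-\infty$ as $\|y\|\to\infty$, and $\Phi$ has a maximizer $y$.

Suppose that $x\notin\operatorname{conv}N(y)$. Choose $v$ with $\langle v,c-x\rangle\le-1$ on $N(y)$. For small $t>0$, every $c\in N(y+tv)$ is close to $N(y)$, so $\langle v,c-x\rangle<0$. Then
$$\Phi(y+tv)=\|y-c\|^2-\|y-x\|^2-2t\langle v,c-x\rangle>\Phi(y),$$
a contradiction. Thus some law on $N(y)$ has mean $x$, which proves the first two claims.

Finally,
$$V(x)\le\max_y\{\delta^*\|y\|^2-\|y-x\|^2\}=\frac{\delta^*}{1-\delta^*}\|x\|^2.$$
Conversely, $\mathcal L^*(y)\le\omega^*\|x\|^2+\|y-x\|^2$ for every $x$. Taking $x=y/(1+\omega^*)$ gives $\delta^*\le\omega^*/(1+\omega^*)$. ∎

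### A.2 Proof of Lemma 4.2

Discard zero entries and assume that the rest are positive. For $v$ inside the box $\prod_i[l_i,u_i]$, let $P_v$ be the product law on its vertices with mean $v$. SR has law $P_x$, which gives every vertex positive mass.

Let $rs$ be the FP8 scale preceding $s$, so $8/9\le r<1$. Since $l_i\le\frac34u_i$, the codeword $c=ru$ lies strictly inside the box. Choose $\varepsilon>0$ with $\varepsilon P_c\le P_x$, and replace the part $\varepsilon P_c$ of $P_x$ by an atom of mass $\varepsilon$ at $c$.

This preserves every $\mathbb E\hat x_i$, and every $\mathbb E\hat x_i\hat x_j$ with $i\ne j$. By Jensen's inequality it increases no convex loss. The $i$th variance drops by $\varepsilon(c_i-l_i)(u_i-c_i)>0$. ∎

### A.3 Proof of Lemma 4.3

Take $y$ from Lemma 4.1 and let $Y=\max_i|y_i|$. Since $x\ne0$, we have $y\ne0$. Since $\delta^*<1$, we have $0\notin N(y)$. Codes of magnitude at most 3 can be doubled, so write each $c\in N(y)$ as $sq$ with $\max_i|q_i|\ge4$. Each $q_i$ is a grid point nearest to $y_i/s$, so $t=Y/s\ge7/2$.

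We have $d_{2s}\le d_s+s^2/4$. Indeed, $d_{2s}\le s^2/4$ on $[0,2s]$, and $d_{2s}\le d_s$ beyond it. If $t\ge8$, doubling $s$ saves at least $((t-6)^2-(t-8)^2)s^2\ge4s^2$ on the largest entry, and costs at most $15s^2/4$ on the others. Hence $t<8$.

For $t\in[\frac72,8)$, every grid point nearest to $t$ lies in $(\frac34t,\frac65t]$. Averaging over the output gives $\frac34Y<M\le\frac65Y$. Combining this with $Y/8<s\le2Y/7$ proves the bounds on $s$.

Eight FP8 steps double a scale, and two steps multiply it by a factor in $[\frac87,\frac54]$. Offsets at most $-6$ therefore give $s\le\frac58s_{\rm base}$, and offsets at least 11 give $s>\frac{16}7s_{\rm base}$. ∎

### A.4 Proof of Lemma 4.4

Given the mantissa, $\log_2(sS)$ is uniform modulo 1. So $\tau=sS/\sigma_0$ has density $1/(\tau\ln2)$ on $[1,2)$. Let $m_j$ and $\gamma_j$ be the midpoints and lengths of the seven positive gaps of $\mathcal G$. For $t\ge0$, apart from ties,
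$$Q(t)=\sum_j\gamma_j\mathbf 1\{t>m_j\},\qquad Q(t)^2=\sum_j2m_j\gamma_j\mathbf 1\{t>m_j\}.$$
Put $F(y)=\ln2\cdot\mathbb E[\tau Q(y/\tau)]$ and $H(y)=\ln2\cdot\mathbb E[\tau^2Q(y/\tau)^2]$. Both vanish at zero, and integrating over $\tau$ gives
$$F'(y)=\sum_{j:\ m_j<y<2m_j}\frac{\gamma_j}{m_j},\qquad H'(y)=2yF'(y).$$
Between the successive points $0,\frac14,\frac12,\frac34,\frac54,\frac32,\frac74,7$, the slopes of $F$ are $0,2,0,\frac23,\frac{16}{15},\frac25,\frac{24}{35}$. Hence $F(\psi(z))=z$ and $H(\psi(z))=2\int_0^z\psi$. It follows that
$$\mathbb E|\hat x_i|=\frac{\sigma_0z_i}{\ln2}=|x_i|,\qquad\mathbb E\hat x_i^2=\frac{2\sigma_0^2}{\ln2}\Big(\frac{35}{48}z_i^2+E(z_i)\Big).$$
These give unbiasedness and the variance formula.

For Gaussian data, $E(z_i)$ vanishes unless $|x_i|<M/4$. In that case $M$ equals the largest magnitude $M'$ among the other 15 entries. The density of $|x_i|$ is at most $\sqrt{2/\pi}$, and Table 1 gives $\int E=13/720$. Also,
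$$\mathbb EM'^3\le8+15\,\mathbb E(|x_0|^3-8)_+=8+15\Big(\frac{12e^{-2}}{\sqrt{2\pi}}-16\Pr(x_0>2)\Big)<12.3.$$
The MSE is therefore at most
$$0.01084+\sqrt{\frac2\pi}\cdot\frac{25\ln2}{288}\cdot\frac5{24}\cdot\frac{13}{720}\cdot12.3<0.0131.\qquad∎$$

### A.5 Proof of Theorem 5.1

By Lemma 4.1, it suffices to prove $\delta^*=\delta_n$. We first evaluate $p$. We then treat blocks with a dominant entry exactly, and exclude all others by averaging over scales.

**Notation.** With real scales,
$$\mathcal L^*(y)=\|y\|^2-h(y)^2,\qquad h(y)=\max_{0\ne q\in(2\mathcal G)^n}\frac{\langle y,q\rangle}{\|q\|}.$$
The set $2\mathcal G$ consists of integers of magnitude at most 12. Also $\|p\|^2=1+\omega_n$.

Put $\Omega=\frac14\ln\frac{n+143}{144}$. Then $\Omega-\omega_n$ is the sum of the variances of $1/(2\sqrt t)$ over the intervals $[j,j+1]$ with $144\le j\le n+142$. Each variance is at most a quarter of the squared oscillation, hence at most $1/(64j^3)$. So
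$$0\le\Omega-\omega_n\le\frac1{128\cdot143^2}<4\cdot10^{-7}.\tag{1}$$

**The block $p$.** We show that $\langle p,q\rangle\le\|q\|$ for every code. By rearrangement, assume that $q\ge0$ and that the nonzero entries after $q_0$ are $q_1,\dots,q_k$. Since $\|q\|-q_0$ is nonincreasing in $q_0$, assume that $q_0=12$. Summing over $1\le i\le k$, set
$$J=\sum(q_i-1),\qquad K=\sum(q_i-1)^2\ge J,\qquad Z=\sum p_i(q_i-1).$$
With $R=\sqrt{144+k}<26$, we have $\langle p,q\rangle=R+Z$ and $\|q\|^2=R^2+2J+K$.

Now $Z\le J/24$, and $Z^2\le\omega_nK\le K/2$ by Cauchy–Schwarz. Hence
$$2RZ+Z^2\le\tfrac{13}6J+\tfrac12K\le2J+K.$$
Equality in $\langle p,q\rangle\le\|q\|$ holds at $q=(12,0,\dots,0)$. So $h(p)=1$ and $\mathcal L^*(p)=\delta_n\|p\|^2$.

For the upper bound, assume by symmetry that $y_0\ge y_1\ge\dots\ge y_{n-1}\ge0$.

**Blocks with $y_1\le y_0/12$.** Let $q^{(k)}=(12,1,\dots,1,0,\dots,0)$ have $k$ ones, so that $\langle p,q^{(k)}\rangle=\|q^{(k)}\|$. Then $y=\sum_{k=0}^{n-1}\lambda_kq^{(k)}$, where $\lambda_0=y_0/12-y_1$ and $\lambda_k=y_k-y_{k+1}$ for $k\ge1$, with $y_n=0$. All coefficients are nonnegative, so
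$$\|y\|^2=\sum_k\lambda_k\langle y,q^{(k)}\rangle\le h(y)\sum_k\lambda_k\|q^{(k)}\|=h(y)\langle p,y\rangle\le h(y)\|p\|\|y\|.$$
Thus $h(y)^2\ge\|y\|^2/(1+\omega_n)$, as required.

**Blocks with $y_1>y_0/12$, for $n=16$.** Normalize $y_0=480$, so $y_1>40$. Put
$$T=d_{76}+d_{80}+d_{120},\qquad g(u)=T(u)-0.072u^2.$$
The function $g$ is convex between consecutive midpoints of the three grids, and $g(0)=0$. Table 3 lists all midpoints in $[0,480]$, together with 40 and 480.

| $u$ | $T(u)$ | $u$ | $T(u)$ | $u$ | $T(u)$ |
|---|---|---|---|---|---|
| 19 | 1083 | 100 | 996 | 280 | 3776 |
| 20 | 1124 | 133 | 699 | 300 | 4016 |
| 30 | 1064 | 140 | 944 | 380 | 9776 |
| 40 | 404 | 150 | 1004 | 400 | 11136 |
| 57 | 659 | 190 | 2444 | 420 | 8496 |
| 60 | 656 | 200 | 2784 | 480 | 576 |
| 90 | 1196 | 210 | 2124 | | |
| 95 | 1211 | 266 | 2796 | | |

*Table 3: The certificate for $n=16$.*

The maximum of $g$ on $[0,480]$ is $g(20)=1095.2$. Its maximum on $[40,480]$ is $g(90)=612.8$. Also $g(480)=-16012.8$. Therefore
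$$\sum_ig(y_i)\le-16012.8+612.8+14\cdot1095.2=-67.2.$$
One of the three scales thus has loss below $0.024\|y\|^2$. By (1), $\delta_{16}>0.024$.

**Blocks with $y_1>y_0/12$, for $30\le n\le512$.** Normalize $y_0=6$, so $y_1>1/2$. Put
$$a=e^{-2\Omega}=\frac{12}{\sqrt{n+143}},\qquad\Delta=\frac\Omega{1+\Omega},\qquad B=\frac{(1-\Delta)a^2}{16}.$$
In this range, $1-a^2\ge1/6$. Hence $\Omega\ge(1-a^2)/4\ge1/24$ and $\Delta\ge1/25$. Also $a>0.46$ and $\Omega<0.38$, so $B>0.009$.

Let $s$ have atoms of mass $(1-\Delta)/2$ at $a$ and at 1, and density $(1-\Delta)/(2s)$ on $(a,1)$. The total mass is $(1-\Delta)(1+\Omega)=1$, and
$$\mathbb Es=1-\Delta,\qquad\mathbb Es^2=(1-\Delta)(3+a^2)/4.$$
Define $g(u)=\mathbb Ed_s(u)-\Delta u^2$. Then
$$g(6)=36\,\mathbb E(1-s)^2-36\Delta=-9(1-\Delta)(1-a^2)=-(n-1)B.$$
We bound $g$ on three intervals.

*On $[0,\frac12]$.* Almost everywhere, $g'(u)=2((1-\Delta)u-f(u))$, where $f(u)=\mathbb E[sQ(u/s)]$. For $u<a/4$ we have $f=0$, so $g$ rises to $g(a/4)=B$. For $a/4<u<1/4$,
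$$f(u)\ge\mathbb E\big[\tfrac s2\mathbf 1\{s<4u\}\big]=(1-\Delta)u.$$
For $1/4<u\le1/2$, we have $f(u)\ge\mathbb Es/2\ge(1-\Delta)u$. Hence $g\le B$.

*On $[\frac12,1]$.* Here $t=u/s\in[\frac12,6]$. For $t\ge1$, we have $d_1(t)\le t^2/25\le\Delta t^2$. For $t\le1$, convexity on each side of $3/4$ gives
$$d_1(t)-\Delta t^2\le B':=\max\{0,(1-9\Delta)/16\}.$$
Since $s\le1$, it follows that $g\le B'$.

*On $[1,6]$.* The ratio $d_s(u)/u^2$ is at most $1/25$ if $u\le6s$, and at most $(1-s)^2$ otherwise. So
$$1-\frac{\mathbb Ed_s(u)}{u^2}\ge\frac{24}{25}\mathbb E(2s-s^2)=\frac{24}{25}(1-\Delta)\Big(1+\frac{1-a^2}4\Big)\ge1-\Delta.$$
Hence $g\le0$.

Since $a^2\ge1-4\Omega$, we have $B\ge(1-5\Delta)/16$. Thus $B-B'\ge\min\{B,\Delta/4\}>0.009$. Summing over the block gives
$$\mathcal L^*(y)-\Delta\|y\|^2\le\sum_ig(y_i)\le-(n-1)B+B'+(n-2)B<-0.009.$$
By (1), $(\Delta-\delta_n)\|y\|^2\le4\cdot10^{-7}\cdot36\cdot512<0.009$. Therefore $\mathcal L^*(y)<\delta_n\|y\|^2$. ∎

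### A.6 Proof of Corollary 5.2

FP8 scales are real scales, so $\omega^*\ge\omega_{16}$. For the upper bound, draw an optimal real-scale output $\sigma q$. Round $\sigma$ stochastically to its FP8 neighbors $l<u$, where $u/l\le9/8$. The result $s$ has conditional mean $\sigma$, and
$$\mathbb E[s^2\mid\sigma,q]=\sigma(l+u)-lu\le\frac{(l+u)^2}{4lu}\sigma^2\le\frac{289}{288}\sigma^2.$$
Hence $1+\omega^*\le\frac{289}{288}(1+\omega_{16})$. By (1), $0.024772<\omega_{16}<0.024773$. This gives the bounds on $\omega^*$, and Lemma 4.1 gives those for the sweep.

For SR, take $x=(49,2,\dots,2)$, with $\|x\|^2=2461$. Admissible scales satisfy $s\ge9$, and the small entries contribute $15(s-4)$. The total errors at $s=9,\dots,13$ are $140,189,190,143,165$. For $s\ge14$ the error is at least 150. ∎

### A.7 Proof of Theorem 5.3

Extend $\mathcal G$ to $\hat{\mathcal G}=\{0,\pm2^k,\pm3\cdot2^k:k\in\mathbb Z\}$. For $t>0$ with neighbors $l<u$ in $\hat{\mathcal G}$, put
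$$\kappa_1(t)=\frac{\min(t-l,u-t)^2}{t^2},\qquad\kappa_2(t)=\frac{(t-l)(u-t)}{t^2}.$$
These are lower bounds on the relative squared errors of nearest rounding and of SR on $\mathcal G$, with equality on $[1,6]$. Both are invariant under doubling and Lipschitz in $\ln t$. Direct integration gives
$$\int_l^u\kappa_1\frac{dt}t=\ln\frac ul-\frac{2(u-l)}{u+l},\qquad\int_l^u\kappa_2\frac{dt}t=\frac{u^2-l^2}{2lu}-\ln\frac ul.$$
Summing over $[2,3]$ and $[3,4]$ shows that their log-uniform means over an octave are
$$\beta_1=1-\frac{24}{35\ln2},\qquad\beta_2=\frac{17}{24\ln2}-1.$$

**Upper bounds.** Lemma 4.4 gives the bound on $V$. For SR, average over a log-uniform $s\in[M/6,M/3]$. All $|x_i|/s$ lie in $[1,6]$, so $V_{\rm SR}(x)\le\beta_2\|x\|^2$.

**Lower bounds.** Take the flat block $x_i=(1+3i/n)^{-1/2}$. The substitution $t=(1+3v)^{-1/2}$ gives $t^2\,dv=-\frac23\,dt/t$. By Riemann sums,
$$\frac{\sum_ix_i^2\kappa_j(x_i/s)}{\|x\|^2}=\beta_j+O(1/n)$$
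uniformly in $s$. This proves the claim for SR. It also gives $\rho:=\mathcal L^*(x)/\|x\|^2\ge\beta_1-O(1/n)$.

With real scales, $\mathcal L^*$ is homogeneous of degree two. Lemma 4.1 with $y=x/(1-\rho)$ therefore yields $V(x)/\|x\|^2\ge\rho/(1-\rho)$. Finally, $\beta_1/(1-\beta_1)=\frac{35\ln2}{24}-1$. ∎
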